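# Reusing Noisy Data Pins Local Averages in Place

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the samples inside a ball pulls noisy data back toward an underlying manifold, even when the noise is as large as the reach. The existing analysis of this regime draws fresh samples in every round. We ask what happens when one data set is reused until the average stops moving: how many stationary landmarks are there, and where do they lie?

We answer both questions for a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ under Gaussian noise, with $d$ fixed and $D\to\infty$. Let $N$ be the number of samples in a ball. There are $2^{(c+o(1))\sqrt D}$ stationary landmarks, with one explicit constant $c$ for every polynomially large $N\ge D^{1/2+\epsilon}$. Their positions obey a law of static friction: a landmark stays near its starting point when the tangential pull of the data is below an explicit threshold, and leaves when the pull is above it. For uniform data, the landmarks cover all of $\mathcal M$ until $N$ reaches an explicit multiple of $D/\log D$. Adding data beyond that point opens holes.

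## 1 Introduction

Local averaging is the simplest way to recover a manifold from noisy samples. Shen, Wang, Lamy, Avagyan and Wright [1] showed that it works when the noise norm $\sigma\sqrt D$ is comparable to the reach: two rounds produce a *landmark* within about $\sigma\sqrt d$ of the manifold. Each round draws a fresh minibatch. The radius lies in the narrow window where the probability of accepting a sample falls from one to zero.

With a single data set, the natural procedure is to recenter the ball at the average and repeat until nothing changes. *How many landmarks can this produce, and which parts of the manifold do they represent?*

This iteration is mean shift, so one expects the landmarks to slide along the manifold and collect at modes. In the regime of [1], another effect intervenes. Each accepted sample pulls the average toward itself, which helps it remain accepted. A sample near the boundary can therefore be stable both inside and outside the ball. The pull is proportional to $1/N$, while the crowding at the boundary is proportional to $N$. So the number of these *undecided* samples is of order $\sqrt D$, whatever the value of $N$. They can arrange themselves to cancel a tangential force, up to a limit.

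> **Our results (sketch).** Let $\sigma\sqrt D$ be comparable to the reach.
> - There are $2^{(1+o(1))\Lambda}$ stationary landmarks, with $\Lambda\asymp\sqrt D$. For a surface and radius $\sigma\sqrt D$, we have $\Lambda=\sqrt{\pi D}$.
> - Landmarks stay near $p\in\mathcal M$ if the force $\|F(p)\|$ is below $F_\star$. They leave if it is above $F_\star$.
> - A density gradient overcomes this friction at $N\asymp D^{3/4}$. Sampling fluctuations overcome it somewhere at $N\asymp D/\log D$, and on a positive fraction of $\mathcal M$ at $N\asymp D$.

The last scale is that of the first minibatch in [1]. Our main technical tool exposes the sample in nested shells. It produces a nearly stationary center whose boundary samples are still conditionally independent.

## 2 Relation to the Literature

Local averages underlie the manifold estimators of [1, 2, 3], and [4] handles large noise by other means. These works bound the estimation error after a prescribed sequence of operations. They do not describe the fixed points of averaging on one sample. The tangential guarantee in [1] concerns one round and has order $\sigma D^{1/4}$, up to logarithms. Below our threshold, the total displacement over arbitrarily many rounds is smaller by a power of $D$.

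Mean shift goes back to [5]. In fixed dimension, smooth versions follow gradient lines of the density [6]. Huang, Fu and Sidiropoulos [7] show that, apart from ties, the flat-kernel version terminates at a local maximum of the Epanechnikov density estimate. Our count is therefore also a count of its modes near $\mathcal M$. Modes have been counted for Gaussian kernels on the line [8] and for special configurations [9]. Fixed points of the flat kernel appear as stable cones in particle physics [10] and as emergent associative memories [11, 12]. We know of no earlier sharp count for high-dimensional noisy data.

The closest work is that of Silva-Sánchez and Lederman [13] and Lederman et al. [14]. They identify self-influence as a cause of fixed points of Lloyd's algorithm. In a high-noise mixture, they prove that nearly every partition of $n$ points is stationary when the dimension is at least of order $n^3$. We study the same mechanism for a different iteration, at sample sizes where a vanishing fraction of the points is undecided.

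We borrow three ideas. The one-sample exchange formula comes from Hartigan's method [15]. The staged conditioning is in the spirit of Bolthausen [16]. We turn approximate fixed points into exact ones by the penalization in Ekeland's principle [17].

## 3 Problem Formulation

Fix $d\ge1$, $t\in\mathbb R$, $K>1$ and $0<\epsilon<1/12$, and let $D\to\infty$. Everything else may depend on $D$. We observe independent samples
$$x_i=y_i+z_i,\qquad y_i\sim\rho,\quad z_i\sim\mathcal N(0,\sigma^2\mathrm{Id}),\qquad i=1,\dots,n,$$
with $z_i$ independent of $y_i$ and $K^{-1}\le\sigma\sqrt D\le K$.

Here $\rho$ is a density on a compact connected $d$-dimensional submanifold $\mathcal M\subset\mathbb R^D$, without boundary and of reach at least $1$. For each $p\in\mathcal M$, we assume there is a map $f_p$ from the ball of radius $1/K$ in the tangent space $T_p$ to $T_p^\perp$. Its graph, based at $p$, lies in $\mathcal M$ and contains $\mathcal M\cap B(p,1/K)$. In these charts, $f_p$ and $\rho$ have three derivatives bounded by $K$, and $K^{-1}\le\rho\le K$.

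As in [1], the radius lies in the transition window:
$$h=\sigma(2D)^{1/4},\qquad R^2=\sigma^2D+th^2 .$$
We assume $D^{1/2+3\epsilon}\le nh^d\le D^K$. Write $\bar x_S$ for the mean of the samples indexed by $S$, and define
$$S(q)=\{i:\|x_i-q\|\le R\},\qquad \mathcal A(q)=\bar x_{S(q)} .$$

With high probability every sample is itself a fixed point of $\mathcal A$, since its ball contains no other sample. To exclude such fixed points, we work in the tube $\mathcal T=\{q:\operatorname{dist}(q,\mathcal M)\le hD^{-\epsilon}\}$. It is much wider than the error bound of [1]. The set of *stationary landmarks* is
$$\mathcal Q=\{q\in\mathcal T:\mathcal A(q)=q\}.$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. With integrals over $u\in\mathbb R^d$, put
$$\alpha=\int\Phi(t-\|u\|^2),\quad \beta=\int\varphi(t-\|u\|^2),\quad \gamma=\int|u_1|\varphi(t-\|u\|^2),\quad \zeta=\int u_1^2\Phi(t-\|u\|^2).$$
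A ball centered at $p\in\mathcal M$ holds about $N=N(p)=\alpha n\rho(p)h^d$ samples. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every fixed power of $1/D$.

## 4 Main Result: Number and Location of Stationary Landmarks

> **Algorithm 1: LandmarkingWithReuse**
>
> **Input:** samples $x_1,\dots,x_n$, radius $R$, and any $q^0\in\mathcal T$, possibly data-dependent.
>
> **Repeat** $q^{k+1}\leftarrow\mathcal A(q^k)$ **until** $q^{k+1}=q^k$.
>
> **Output:** $q^k$.

**Theorem 4.1 (Number of Landmarks).** Let $\Lambda=(\beta/\alpha)\sqrt{2D}$ and fix $\eta>0$. W.o.p., Algorithm 1 terminates in $\mathcal Q$ from every $q^0\in\mathcal T$, every $q\in\mathcal Q$ satisfies
$$\operatorname{dist}(q,\mathcal M)\le\sigma\big(1+\sqrt{D/N}\big)(\log D)^{O(1)},$$
and
$$2^{(1-\eta)\Lambda}\le|\mathcal Q|\le2^{(1+\eta)\Lambda}.$$

The exponent does not depend on the sample size, the density or the shape of $\mathcal M$. To locate the landmarks, define the *force*, the *friction* and the *load*:
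$$F(p)=\sum_{i\in S(p)}P_{T_p}(x_i-p),\qquad F_\star=\frac{\gamma}{2\alpha}\,h\sqrt{2D},\qquad L(p)=\frac{\|F(p)\|}{F_\star}.$$
Let $\xi\in\mathbb R^d$ have density $\varphi(t-\|u\|^2)/\beta$, so that $F_\star=\Lambda h\,\mathbb E(\xi_1)_+$. For $0\le L\le1$, put
$$\psi(\theta)=\mathbb E\log(1+e^{\theta\xi_1}),\qquad \Sigma(L)=\inf_{\theta\ge0}\big\{\psi(\theta)-\theta L\,\mathbb E(\xi_1)_+\big\}.$$
This function decreases continuously from $\Sigma(0)=\log2$ to $\Sigma(1)=0$.

**Theorem 4.2 (Static Friction).** Suppose also that $nh^d\le D(\log D)^K$. Let $\ell=hD^{-\epsilon/2}$ and fix $\eta>0$. W.o.p., the following hold simultaneously for all $p\in\mathcal M$.

1. If $L(p)\ge1+\eta$, then $\mathcal Q\cap B(p,\ell)$ is empty.
2. If $L(p)\le1-\eta$, then
$$\big|\Lambda^{-1}\log|\mathcal Q\cap B(p,\ell)|-\Sigma(L(p))\big|\le\eta .$$
The lower bound is attained by landmarks whose projections onto $\mathcal M$ lie within $\sigma D^{3/4}/N$ of $p$.
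3. If $L(p)\le1-\eta$ and $q^0\in\mathcal T$ projects to $p$, then Algorithm 1 never leaves $B(p,\ell)$.

Thus one threshold governs both the existence of fixed points and the behavior of the algorithm. The two corollaries below assume the hypotheses of Theorem 4.2.

**Corollary 4.3 (Uniform Data).** Let $\rho$ be constant, fix $\eta>0$, and set
$$N_\star=\frac{\gamma^2}{\alpha\zeta d}\,\frac{D}{\log D}.$$

1. If $N\le(1-\eta)N_\star$, then with probability tending to one, the Hausdorff distance between $\mathcal Q$ and $\mathcal M$ is at most $\sigma\sqrt{D/N}(\log D)^{O(1)}$.
2. If $N\ge(1+\eta)N_\star$, then with probability tending to one, it is at least $\ell$.
3. If $N/D\to\vartheta\in[0,\infty]$, the fraction of $\mathcal M$ within $\ell$ of $\mathcal Q$ converges in probability to $\mathbb P\big[\chi_d^2\le\gamma^2/(2\alpha\zeta\vartheta)\big]$.

Near $N_\star$, an arbitrarily small relative *increase* in the sample size raises the error from $\sigma(\log D)^{O(1)}$ to at least $\sigma D^{1/4-\epsilon/2}$.

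**Corollary 4.4 (Nonuniform Data).** Let $n_\star=F_\star/(\zeta h^{d+2})$, which corresponds to $N\asymp D^{3/4}$. If $n/n_\star\to\vartheta\in(0,\infty)$, then $\sup_p\big|L(p)-\vartheta\|\nabla\rho(p)\|\big|\to0$ in probability.

So the landmarks fill the region where $\|\nabla\rho\|<1/\vartheta$ and avoid the region where $\|\nabla\rho\|>1/\vartheta$. In particular, they are as stable at minima of the density as at maxima.

## 5 Framework of Analysis and Proof Ideas

### 5.1 Decomposition into Settled and Undecided Samples

The *margin* of sample $i$ at $q$ is $a_q(i)=R^2-\|x_i-q\|^2$. Near each $p$, we construct a reference center with margins $a_i$. If $q=\bar x_S$ is a candidate landmark, then almost every boundary sample satisfies
$$a_q(i)\approx a_i+\delta\,\mathbf 1[i\in S],\qquad \delta=2\sigma^2D/N .$$
Hence the undecided samples are those with $-\delta\le a_i<0$. There are about $\Lambda$ of them, and their tangent coordinates are distributed like $h\xi$.

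The difficulty is that the center depends on the data and has $D$ degrees of freedom, while this window holds only about $\sqrt D$ samples. We therefore reveal the samples far from the boundary, recenter using those, and repeat on a thinner shell. The samples in the last shell have not been used.

### 5.2 Force Balance and Dissipation

At a fixed point, the accepted tangent coordinates sum to zero. The undecided samples exert their greatest force in a given direction when exactly those on that side are accepted. That force is $F_\star$, and $\Lambda\Sigma(L)$ is the entropy of the subsets exerting force $LF_\star$.

For the dynamics, we use the potential $H(q)=\sum_i(a_q(i))_+$. Each sample that enters or leaves the ball forces $H$ to rise by about $\delta/2$. Moving a distance $s$ changes about $4F_\star s/\delta$ samples, so it requires a rise of $2F_\star s$. The landscape supplies only $2\|F\|s$.

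## 6 Discussion, Limitation, and Future Work

Data reuse changes what iterated local averaging computes. Below the threshold, it returns a fine net of the manifold. Above it, parts of the manifold are lost.

Our results are asymptotic in $D$, assume Gaussian noise, and count only fixed points in $\mathcal T$. The proofs give no useful error bounds at moderate $D$. Theorem 4.1 allows any polynomial sample size above its lower bound, but Theorem 4.2 stops at $N=D(\log D)^{O(1)}$. For much larger $N$, we expect curvature to exert a force of its own. We have not analyzed that regime, or how far an unpinned landmark travels.

## Appendix A: Analyzing Landmarking with Reuse

Appendix D is self-contained. Appendix B uses D, Appendix C uses B and D, and this appendix uses all three.

**Conventions.** Rescale so that $\sigma=1$. The reach is then at least $\tau\asymp\sqrt D$, and $F_\star\asymp h\sqrt D\asymp D/h$. The symbols $\lesssim$ and $\tilde O$ hide factors $(\log D)^{O(1)}$. **In the appendices, $o(Y)$ means at most $D^{-c}Y$ for some fixed $c>0$**, so it absorbs logarithms. All estimates are uniform. Set
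$$\omega=D^{\epsilon/11},\qquad r=h\omega^{-10},\qquad r_0=r/\omega,\qquad r_1=1+\sqrt{D/N}.$$
The tube has radius $r_0$, and $r=o(\ell)$. Since $N\gtrsim\omega^{33}\sqrt D$, both $r_1$ and $\delta/h\asymp F_\star/N$ are $o(r_0)$.

In the *frame at $p$*, we take $p$ as the origin and write $x_i=u_i+v_i$, with $u_i\in T_p$ and $v_i\in T_p^\perp$. Let $s_i=\|y_i-p\|$. Call $i$ *local* if $s_i\le h\log D$, and *eligible* if $s_i^2\le r\sqrt D\log D$. Put
$$U(I)=\sum_{i\in I}u_i,\qquad \operatorname{wt}(I)=\sum_{i\in I}(1+s_i/h).$$
Lemma D.1(a) gives $\sum_I\|u_i\|\lesssim h\operatorname{wt}(I)$.

We prove w.o.p. statements for a Poisson$(n)$ number of samples. Conditioning on that number being $n$ multiplies failure probabilities by only $O(\sqrt n)$. We fix a polynomial-size net of $\mathcal M$ with mesh $D^{-K'}$, for a sufficiently large constant $K'$. Moving to the nearest net point changes the margins and coordinates below by an arbitrarily small power of $D$.

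Finally, let $H[S]=\sum_{i\in S}a_{\bar x_S}(i)$. For nonempty $S$,
$$\sum_{i\in S}a_q(i)=H[S]-|S|\,\|q-\bar x_S\|^2\le H(q),\tag{A.1}$$
with equality when $S=S(q)$. Hence
$$H(\mathcal A(q))\ge H(q)+|S(q)|\,\|\mathcal A(q)-q\|^2.\tag{A.2}$$

**Proof of Theorem 4.1.** Lemma D.5 shows that $\mathcal A(\mathcal T)\subset\mathcal T$ and gives the distance bound. There are finitely many subset means, so (A.2) gives termination. Summing Proposition C.1(a) over the net gives the upper bound, because $\Sigma\le\log2$.

For the lower bound, let $q$ maximize $H$ on $\mathcal T$, and let $p$ be its projection. By (A.2), $q$ is a fixed point, so $U(S(q))=0$. Lemma C.2 then shows that the corrected force $F^\circ(p)$ of Lemma B.1 is $o(F_\star)$. Apply Proposition C.1(b) at $p$. ∎

**Proof of Theorem 4.2.** Lemmas B.1(d) and D.4(c) give $\|F^\circ(p')\|=\|F(p)\|+o(F_\star)$ whenever $\|p'-p\|\le2\ell$. Parts 1 and 2 follow from Proposition C.1. We prove part 3 in three steps.

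*(a) The slope of the landscape.* Let $\Psi(p')$ be the maximum of $H$ on the disc of radius $r_0$ about $p'$ in $p'+T_{p'}^\perp$. Let $q'$ attain it. By Lemma C.2, $\|q'-p'\|\lesssim r_1$ and
$$\sum_{i\in S(q')}(x_i-q')=F^\circ(p')+o(F_\star).$$
For $p''$ sufficiently close to $p'$, the orthogonal projection $q''$ of $q'$ onto $p''+T_{p''}^\perp$ lies in the disc at $p''$. It satisfies $\|q''-q'\|\le(1+o(1))\|p''-p'\|$. Expanding $\sum_{S(q')}a_{q''}(i)$ gives
$$\Psi(p'')\ge\Psi(p')-2\big(\|F^\circ(p')\|+o(F_\star)\big)\|q''-q'\|-n\|q''-q'\|^2.$$
Subdividing curves, we find that $\Psi$ is $2(1-\eta+o(1))F_\star$-Lipschitz along curves in $\mathcal M\cap B(p,\ell)$.

*(b) The cost of moving.* Let $p_k$ be the projection of $q^k$, and let $S_k=S(q^k)$. While $\|p_k-p\|\le\ell$, Lemma D.5 gives $\|U(S_k)\|\lesssim F_\star+Nr_0$ in the frame at $p_k$. Hence $q^{k+1}$ and $p_{k+1}$ are within $\tilde O(r_0)$ of $p_k$.

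Suppose there is a first index $k^*$ with $\|p_{k^*}-p\|>\ell/2$. Then $p_{k^*}$ and $p_{k^*+1}$ are at distance $(1+o(1))\ell/2$ from $p$. Along the way, $N$ and $\delta$ vary by factors $1+o(1)$.

For $1\le k\le k^*$, work in the frame at $p_k$ and put $I_k=S_k\triangle S_{k-1}$. Lemma D.5 gives $\|q^k\|\lesssim r_1$ and $|I_k|\lesssim Nr/h$. Since $N\lesssim D$, we have $r_1^2|I_k|=o(D)$. Moreover,
$$|S_k|(q^{k+1}-q^k)=\sum_{i\in I_k}\pm(x_i-q^k).$$
By Lemma D.1(e), the normal part has squared norm $(1+o(1))D|I_k|$. Summing (A.2), and then using Lemmas D.5 and D.4(b), gives
$$H(q^{k^*+1})-H(q^1)\ge(1-o(1))\frac\delta2\,|S_{k^*}\triangle S_0|\ge(1-o(1))F_\star\ell.\tag{A.3}$$

*(c) Comparison.* In the frame at $p_1$, let $w$ attain $\Psi(p_1)$ and put $S=S(w)$. Then $w=\bar v_S$ and $q^1=\bar v_{S_0}$, so
$$|S|(w-q^1)=\sum_{i\in S\triangle S_0}\pm(v_i-q^1).$$
As in (b), this has squared norm $\tilde O(DNr/h)$. By (A.1),
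$$\Psi(p_1)-H(q^1)\le|S|\,\|w-q^1\|^2\lesssim Dr/h=o(F_\star\ell).$$
The graph of a segment joins $p_1$ to $p_{k^*+1}$ and has length $(1+o(1))\ell/2$. Since $H(q^{k^*+1})\le\Psi(p_{k^*+1})$, step (a) bounds the left side of (A.3) by $(1-\eta+o(1))F_\star\ell$. This is a contradiction. Thus every iterate is within $\ell/2+r_0$ of $p$. ∎

**Proof of Corollary 4.3.** Discard the nonlocal summands of $F(p)$, and those of norm above $2h\log D$. W.o.p. this changes nothing. By Lemmas D.2 and D.3, the truncated force has mean $\tilde O(hD^{1/4})=o(\varsigma)$ and covariance $\varsigma^2(\mathrm{Id}+o(1))$, where
$$\varsigma^2=\frac\zeta\alpha Nh^2,\qquad \frac{F_\star^2}{\varsigma^2}=\frac{\gamma^2}{2\alpha\zeta}\frac DN=\frac{N_\star}{N}\,\frac d2\log D .$$

*Part 1.* Apply Bernstein's inequality along a fine, fixed net of directions. For small $\eta'>0$, it gives $\mathbb P[L(p)>1-2\eta']\le D^{-d/4-c}$ for some $c>0$. Lemma D.4(c) remains valid with any smaller $\epsilon'$ in place of $\epsilon$. It therefore suffices to control $O(D^{d/4+d\epsilon'/2})$ points. For small $\epsilon'$, a union bound gives $\sup_pL(p)\le1-\eta'$ with probability tending to one. Apply Theorems 4.1 and 4.2(2), noting that $D^{3/4}/N\le\sqrt{D/N}$.

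*Part 2.* Choose $D^{d/4}/(\log D)^{O(1)}$ points at mutual distances at least $3h\log D$. Their truncated forces are independent in the Poisson model. A centered coordinate has log moment generating function $(1+o(1))s^2\varsigma^2/2$ for $|s|\lesssim1/\varsigma$. By the Gärtner–Ellis lower bound, each load exceeds $1+\eta'$ with probability at least $D^{-d/4+c}$, for small $\eta',c>0$. So one of them does, w.o.p. Apply Theorem 4.2(1).

*Part 3.* Take exactly $n$ samples. At two points separated as above, Lindeberg's theorem shows that the forces divided by $\varsigma$ converge jointly to independent standard Gaussians. Hence the volume fraction where $L\le1\pm\eta$ has the corresponding $\chi^2_d$ limit in mean, and vanishing variance. Apply Theorem 4.2 and let $\eta\downarrow0$. ∎

**Proof of Corollary 4.4.** Lemma D.3 gives the mean of $F(p)$. Bernstein's inequality bounds its fluctuation on the net by $\tilde O(h\sqrt N)=o(F_\star)$. Lemma D.4(c) extends this to $\mathcal M$. ∎

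## Appendix B: The "Self-Influence" Subproblem

Define
$$m_j=\omega^{-j}\min_pN(p),\qquad b_j=\sqrt D\,\omega^{-j-1},\qquad \Delta_j=\big(\sqrt{Dm_j}+rm_j\big)/N .$$
Let $J=O(1)$ be the largest integer with $m_J\ge\omega^4\sqrt D$. Substitution gives, for $j\le J$,
$$r\Delta_j\lesssim\omega^{-11}b_j,\qquad D\Delta_j^2/b_j^2\lesssim\omega^{-2}\sqrt D,\qquad \delta=o(b_{J-1}).\tag{B.1}$$

**Lemma B.1 (Nested Shells).** W.o.p., every $p$ has index sets $B_0\supset\dots\supset B_J$ and $\emptyset=C_0\subset\dots\subset C_J$, depending only on its nearest net point. Here $B_0$ contains all indices, and $C_{j+1}\setminus C_j\subset B_j\setminus B_{j+1}$. Put $c_0=0$, $c_j=\bar v_{C_j}$, $B=B_J$, $C=C_J$ and $a_i=a_{c_J}(i)$. Then:

(a) The set $C_1\cup B_1$ is local. For $j\ge1$, we have $|B_j|\lesssim m_j$, $|C_j|=(1+o(1))N$ and $\|c_j\|\lesssim r_1$. For $l<j$, we have $\|c_j-c_l\|\lesssim\Delta_l$.

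(b) Let $i\in B_j\setminus B_{j+1}$. Then $a_{c_j}(i)\ge b_j/2$ if $i\in C_{j+1}$, and $a_{c_j}(i)\le-b_j/2$ otherwise.

(c) For every interval $E\subset[-3,3]$ and every $O(1)$-Lipschitz function $\phi$ with $\phi(0)=O(1)$,
$$\sum_{i\in B:\ a_i/\delta\in E}\phi(u_i/h)=\Lambda|E|\,\mathbb E\phi(\xi)+o(\sqrt D).$$

(d) Let $S^\circ=C\cup\{i\in B:a_i\ge0\}$, and define the corrected force $F^\circ(p)=U(S^\circ)$. If $N\lesssim D$, then $F^\circ(p)=F(p)+o(F_\star)$.

**Proof.** Let $p$ be a net point. Let $\Omega_0$ be the whole sample space, and define recursively
$$\Omega_{j+1}=\Omega_j\cap\{|a_{c_j}|\le b_j\},\qquad C_{j+1}=C_j\cup\{i\in B_j:a_{c_j}(i)>b_j\},$$
where $B_j$ indexes the samples in $\Omega_j$. This gives (b).

Let $\mathcal F_j$ record the samples outside $\Omega_j$. It determines $c_j$ and $\Omega_{j+1}$. Restrictions of a Poisson process to disjoint sets are independent. By induction, given $\mathcal F_j$, the samples in $\Omega_j$ therefore form a Poisson process with the original intensity.

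We prove (a) by induction. Locality follows from Lemma D.1(a). Lemma D.2(b), applied conditionally, gives $|B_{j+1}|\lesssim m_{j+1}$. Each $C_j$ with $j\ge1$ differs from $S(p)$ only inside $B_1$, so Lemma D.4(a) gives its size. Lemma D.1(e) gives $\|c_j\|\lesssim r_1$, which covers $l=0$. For $l\ge1$, apply Lemma D.1(c) to the identity
$$|S|(\bar v_S-c_l)=\sum_{i\in S\triangle C_l}\pm(v_i-c_l),\tag{B.2}$$
with $S=C_j$.

Now condition on $\mathcal F_j$ and consider a fresh sample. W.o.p., if any of its margins at $c_0,\dots,c_j$ exceeds $-h^2$, then it is local and
$$|a_{c_j}-a_{c_l}|=2\big|\big\langle v-\tfrac12(c_j+c_l),\,c_j-c_l\big\rangle\big|\lesssim r\Delta_l=o(b_l)\qquad(l<j).$$
So, up to negligible intensity, $\Omega_j$ contains $\{|a_{c_j}|\le b_{j-1}/2\}$. It also contains the region where $a_{c_j}$ and $a_{c_{j-1}}$ differ in sign.

For (c), condition on $\mathcal F_J$. The number of $i\in B$ with $(a_i/\delta,u_i/h)$ in a box is Poisson, with the mean given by Lemma D.2(c). It fluctuates by $\tilde O(D^{1/4})$. A union bound over a polynomial grid of boxes, followed by sandwiching, handles all boxes. Partitioning the ball $\|u\|\le2\log D$ into boxes of side $D^{-c'}$, for small $c'$, handles $\phi$.

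For (d), let $\hat S_j=C_j\cup\{i\in B_j:a_{c_j}(i)\ge0\}$. Then $\hat S_0=S(p)$, $\hat S_J=S^\circ$, and
$$U(\hat S_j)-U(\hat S_{j-1})=\sum_{i\in B_j}u_i\big(\mathbf 1[a_{c_j}(i)\ge0]-\mathbf 1[a_{c_{j-1}}(i)\ge0]\big).$$
Given $\mathcal F_j$, the restriction to $\Omega_j$ changes the mean negligibly. By Lemma D.3, that mean is $\tilde O(hD^{1/4})$. Bernstein's inequality bounds the fluctuation by $\tilde O(h\sqrt{N/\omega})=o(F_\star)$. Sum over $j$.

For other $p$, keep the sets of the nearest net point. Every conclusion is stable under this perturbation. ∎

**Lemma B.2 (Self-Influence).** W.o.p., the following hold at every $p$.

(a) Let $S$ be eligible, with $|S\triangle C|\lesssim m_J$. Let $q=u+\bar v_S$, where $u\in T_p$ and $\|u\|=o(\delta/h)$. Then $\|q\|=o(r_0)$. Outside an exceptional set of weight $\tilde O(\omega^{-2}\sqrt D)$,
$$i\in S(q)\iff i\in C\quad(i\notin B),\qquad a_q(i)=a_i+\delta\mathbf 1[i\in S]+o(\delta)\quad(i\in B).$$

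(b) If $w\in T_p^\perp$, $\|w\|\le r$ and $w=\bar v_{S(w)}$, then $|S(w)\triangle C|\lesssim m_J$.

**Proof.** We first prove a claim. Suppose $q=u+w$ satisfies $\|q\|\le r$, $\|u\|=o(\delta/h)$, and $\|w-c_l\|\lesssim\Delta_l$ for all $l<j$. Then $S(q)\setminus B_j$ and $C_j$ differ by weight $\tilde O(\omega^{-2}\sqrt D)$.

Indeed, nonlocal indices contribute $\tilde O(r^2)$, by Lemma D.1(b). For local indices, the shift $u$ changes margins by $o(\delta)$. A local discrepancy in $B_l\setminus B_{l+1}$ therefore requires $|a_w(i)-a_{c_l}(i)|\ge b_l/4$. Lemma D.1(d) and (B.1) bound the number of these.

For (b), start from $\|w-c_0\|\lesssim\Delta_0$. If the corresponding bound holds for all $l<j$, the claim gives $|S(w)\triangle C_j|\lesssim m_j$. Then (B.2) gives $\|w-c_j\|\lesssim\Delta_j$. Continue up to $j=J$.

For (a), put $w=\bar v_S$. By (B.2),
$$\|w-c_J\|\lesssim\Delta_J\lesssim\sqrt{Dm_J}/N .$$
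Hence $\|q\|=o(r_0)$ and $\|w-c_J\|^2=o(\delta)$, and the claim handles $i\notin B$.

Let $V$ have columns $v_i-c_J$ for $i\in B\cup(S\triangle C)$, and put $\chi=\mathbf 1_S-\mathbf 1_C$. For $i\in B$,
$$a_q(i)=a_i+\frac2{|S|}(V^\top V\chi)_i+o(\delta).$$
Lemma D.1(c) gives $\|V^\top V-D\,\mathrm{Id}\|\lesssim D\omega^{-15/2}$, and $\|\chi\|^2\lesssim\omega^5\sqrt D$. So $(V^\top V\chi)_i$ is within $D/\omega$ of $D\chi_i$, except at $\tilde O(\omega^{-8}\sqrt D)$ indices. Finally, $\chi_i=\mathbf 1[i\in S]$ on $B$, and $|S|=(1+o(1))N$. ∎

## Appendix C: Counting Balanced Configurations

Write $L^\circ=\|F^\circ\|/F_\star$, and let $e$ be a unit tangent vector with $F^\circ=-\|F^\circ\|e$. Put $\pi_\theta(s)=e^{\theta s}/(1+e^{\theta s})$.

The derivative $\psi'(\theta)=\mathbb E[\xi_1\pi_\theta(\xi_1)]$ increases from $0$ to $\mathbb E(\xi_1)_+$. If $\psi'(\theta)=L\,\mathbb E(\xi_1)_+$, then $\Sigma(L)=\psi(\theta)-\theta\psi'(\theta)$. This is the expected entropy of a coin with bias $\pi_\theta(\xi_1)$, which tends to zero as $\theta\to\infty$. The stated properties of $\Sigma$ follow. So does the fact that a bounded range of $\theta$ approximates the infimum to any fixed accuracy, uniformly in $L$.

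**Proposition C.1.** Fix $\eta>0$. W.o.p.:

(a) If a landmark projects to $p$, then $L^\circ(p)\le1+o(1)$. The number of landmarks whose projections have nearest net point $p'$ is at most $\exp\big(\Lambda[\Sigma(\min\{L^\circ(p'),1\})+\eta]\big)$.

(b) If $L^\circ(p)\le1-\eta$, then at least $\exp\big(\Lambda[\Sigma(L^\circ(p))-\eta]\big)$ landmarks lie within $r_0$ of $p$ and project to within $o(\delta/h)$ of $p$.

**Proof.** *(a)* Let $q\in\mathcal Q$ project to $p$, and put $S=S(q)$. Then $U(S)=0$ and $q=\bar v_S$, so both parts of Lemma B.2 apply. Let
$$W=\{i\in B:-\delta\le a_i<0\},\qquad Y=S\cap W .$$
By Lemma B.1(c), only $o(\sqrt D)$ indices in $B$ have $a_i$ within $o(\delta)$ of $0$ or $-\delta$. Thus $S$ differs from $S^\circ\cup Y$ by weight $o(\sqrt D)$, and
$$\langle U(Y),e\rangle=\|F^\circ\|+o(F_\star).\tag{C.1}$$
The left side is at most $\sum_W\langle u_i,e\rangle_+=(1+o(1))F_\star$. This proves the first assertion.

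The same description of $S$ holds with all quantities taken at $p'$. For bounded $\theta\ge0$, the number of $Y\subset W$ satisfying (C.1) is at most
$$e^{-\theta\|F^\circ\|/h+o(\sqrt D)}\prod_{i\in W}\big(1+e^{\theta\langle u_i,e\rangle/h}\big)=\exp\Big(\Lambda\big[\psi(\theta)-\theta L^\circ\mathbb E(\xi_1)_+\big]+o(\sqrt D)\Big).$$
Each $Y$ accounts for at most $n^{o(\sqrt D)}=e^{o(\sqrt D)}$ sets $S$, and $S$ determines $q$. Optimize over $\theta$.

*(b) Approximate fixed points.* Fix $\eta'>0$ small in terms of $\eta$. Put $L'=L^\circ/(1-2\eta')$, and choose $\theta=O(1)$ with $\psi'(\theta)=L'\,\mathbb E(\xi_1)_+$. Select each member of
$$W'=\{i\in B:-(1-\eta')\delta\le a_i\le-\eta'\delta\}$$
independently with probability $\pi_\theta(\langle u_i,e\rangle/h)$, obtaining a set $Y$.

By Lemma B.1(c) and rotational symmetry, $U(Y)$ has mean $-F^\circ+o(F_\star)$. The entropy of $Y$ is $\Lambda(1-2\eta')\Sigma(L')+o(\sqrt D)$. Both $U(Y)/h$ and the log-probability of $Y$ are sums of $O(\sqrt D)$ independent terms of size $\tilde O(1)$. By Hoeffding's inequality, at least $\exp(\Lambda[\Sigma(L^\circ)-\eta/2])$ sets $Y$ therefore have $U(Y)=-F^\circ+o(F_\star)$.

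For each such $Y$, let
$$S_Y=C\cup\{i\in B:a_i>-\eta'\delta\}\cup Y .$$
Since $\mathbb E\xi=0$, Lemma B.1(c) gives $U(S_Y)=o(F_\star)$. Within $B$, members of $S_Y$ have $a_i\ge-(1-\eta')\delta$, and nonmembers have $a_i\le-\eta'\delta$.

*Exact fixed points.* Among eligible sets with $\operatorname{wt}(S\triangle S_Y)\le\sqrt D/\omega$, let $S$ maximize
$$H[S]-\tfrac12(1-\eta')\,\delta\,|S\triangle S_Y| .$$
Put $q=\bar x_S$. Then $U(S)=o(F_\star)$, so Lemma B.2(a) applies. Let $X$ be its exceptional set. Adding or removing an index $i$ changes $H[S]$ by, respectively,
$$\frac{R^2+|S|\,a_q(i)}{|S|+1}\qquad\text{or}\qquad\frac{R^2-|S|\,a_q(i)}{|S|-1}.\tag{C.2}$$
Here $R^2/|S|=(1+o(1))\delta/2$.

Suppose $i\in(S\triangle S_Y)\setminus X$. If $i\in S_Y$, then $a_q(i)\ge-(1-\eta')\delta-o(\delta)$. If $i\in S$, then $a_q(i)\le(1-\eta')\delta+o(\delta)$. In either case, restoring $i$ to its state in $S_Y$ loses at most $(\frac12-\eta')\delta+o(\delta)$. It saves $\frac12(1-\eta')\delta$ of penalty, which contradicts maximality. Hence $S\triangle S_Y\subset X$.

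Outside $X$, the sets $S$ and $S_Y$ thus agree. The margins of width $\eta'\delta$ then give $S\triangle S(q)\subset X$. If $i\in S\triangle S(q)$, flipping $i$ is feasible, because $i$ is eligible and $\operatorname{wt}(X)\le\sqrt D/\omega$. By (C.2), the flip gains at least $(1-o(1))\delta/2$, which exceeds the penalty. Therefore $S=S(q)$.

Lemma B.2(a) places $q$ within $r_0$ of $p$, so $q\in\mathcal Q$. Its tangent coordinate is $o(\delta/h)$. Projection onto $\mathcal M$ is 2-Lipschitz within half the reach [19, Theorem 4.8], which locates the projection of $q$. Each $S$ arises from at most $(n+1)^{\sqrt D/\omega}=e^{o(\sqrt D)}$ sets $Y$. ∎

**Lemma C.2 (Normal Maximizers Feel No Friction).** W.o.p., for every $p$, any maximizer $w$ of $H$ on $\{w\in T_p^\perp:\|w\|\le r_0\}$ satisfies
$$w=\bar v_{S(w)},\qquad \|w\|\lesssim r_1,\qquad U(S(w))=F^\circ(p)+o(F_\star).$$

**Proof.** Let $S=S(w)$. Lemma D.5 gives $\|\bar v_S\|\lesssim r_1$, so (A.1) forces $w=\bar v_S$.

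Flip an index $i\in B$ to obtain $S'$. The point $\bar v_{S'}$ is feasible, and
$$H(w)\ge H(\bar v_{S'})\ge H(w)\pm a_w(i)+\|v_i-w\|^2/|S'|,$$
with the plus sign when $i$ is added. The last term is $(1+o(1))\delta/2$.

By Lemma B.2, nonexceptional members of $S\cap B$ therefore have $a_i\ge-\delta/2-o(\delta)$. Nonexceptional members of $B\setminus S$ have $a_i\le-\delta/2+o(\delta)$. So $S$ differs from $C\cup\{i\in B:a_i\ge-\delta/2\}$ by weight $o(\sqrt D)$. Apply Lemma B.1(c) and $\mathbb E\xi=0$. ∎

## Appendix D: Supporting Lemmas

### Near-Orthogonality of the Noise

**Lemma D.1.** W.o.p., the following hold for all $p$, all index sets $I$ of size $m$, and all $w,w'\in T_p^\perp$ of norm at most $r$. Let $V_I$ have columns $v_i-w$, for $i\in I$.

(a) We have $\|P_{T_p}z_i\|\lesssim1$. If $i$ is nonlocal, then $a_p(i)\le-s_i^2/2$.

(b) If $\|q-p\|\le r$, then $S(q)$ is eligible, and its nonlocal part has weight $\tilde O(r^2)$.

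(c) If $I$ is eligible, then $\|V_I^\top V_I-D\,\mathrm{Id}\|\lesssim r\sqrt{Dm}+r^2m$. Every signed sum of the columns has norm $\tilde O(\sqrt{Dm}+rm)$.

(d) If $r\|w-w'\|=o(b)$, then at most $\tilde O(D\|w-w'\|^2/b^2)$ eligible indices have $|a_w(i)-a_{w'}(i)|\ge b$.

(e) Suppose $\|w\|\lesssim r_1$, and the nonlocal part of $I$ lies in $S(q)\cup S(q')$ for some $q,q'\in B(p,r)$. Then every signed sum of the columns has norm $\sqrt m\,\big(\sqrt D+\tilde O(r_1\sqrt m+r)\big)$.

**Proof.** Gaussian tail bounds on the net give $\|P_{T_p}z_i\|\lesssim1$, $\big|\|z_i\|^2-D\big|\le h^2\log D$, and $|\langle z_i,y_i-p\rangle|\le s_i\log D+1$. These imply (a).

Let $Z_I$ have columns $z_i$. Its singular values lie within $\sqrt m+x$ of $\sqrt D$, with probability at least $1-2e^{-x^2/2}$ [18, Theorem II.13]. Take $x=\sqrt m\log D$ and a union bound over $I$. W.o.p., all these singular values are $\sqrt D+\tilde O(\sqrt m)$.

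For nonlocal $i\in S(q)$, part (a) gives
$$0\le a_q(i)\le-s_i^2/2+2s_ir+2\langle z_i,q-p\rangle .$$
Hence $s_i^2\le8\langle z_i,q-p\rangle$, and $i$ is eligible. If there are $k$ such indices, then $\sum s_i^4\lesssim(D+k)r^2$. Each $s_i^4$ exceeds $D$, so the term $kr^2$ can be absorbed:
$$\sum s_i^4\lesssim Dr^2.\tag{D.1}$$
Their weight is at most $2\sum s_i^4/h^4$, which proves (b).

The normal part of $y_i-p$ has norm at most $s_i^2/(2\tau)$ [19, Theorem 4.18]. For eligible $I$, each column of $V_I-Z_I$ therefore has norm $\tilde O(r)$, which proves (c). Under the hypotheses of (e), inequality (D.1) gives $\|V_I-Z_I\|_F\lesssim r_1\sqrt m+r$, which proves (e).

Finally, $a_w(i)-a_{w'}(i)=2\langle v_i-\frac12(w+w'),w-w'\rangle$. If $k$ eligible indices have a difference of at least $b$, then (c) gives $kb^2\lesssim(D+r^2k)\|w-w'\|^2$. This proves (d). ∎

### Margins of a Fresh Sample

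**Lemma D.2.** Fix $p$ and $w\in T_p^\perp$ with $\|w\|\le r$. W.o.p., every sample with $a_w\ge-h^2$ is local. Given a local clean point with tangent coordinate $hu$, the density of $a_w/h^2$ at $s$ is $\varphi(t-\|u\|^2-s)+o(1)$, uniformly in $s$. Consequently:

(a) $\mathbb E|S(w)|=(1+o(1))N$.

(b) For $b\le h^2$, the expected number of samples with $|a_w|\le b$ is $\tilde O(bN/\sqrt D)$.

(c) For an interval $E\subset[-3,3]$ and a box $Q\subset\mathbb R^d$, the expected number of samples with $a_w/\delta\in E$ and $u_i/h\in Q$ is $\Lambda|E|\,\mathbb P[\xi\in Q]+o(\sqrt D)$.

**Proof.** Locality follows as in Lemma D.1(a). Put $\mu=y-p-w$, so that $\|\mu\|^2=h^2\|u\|^2+\tilde O(r^2)$. The variable $\|\mu+z\|^2$ has the law of $(\|\mu\|+G)^2+\chi^2_{D-1}$, with $G$ an independent standard normal. The first term is $h^2(\|u\|^2+o(1))$ w.o.p. By the local limit theorem, the density of $(\chi^2_{D-1}-D)/h^2$ is uniformly within $O(D^{-1/2})$ of $\varphi$. This proves the density formula.

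Now integrate over $\|u\|\le\log D$, where the intensity is $(1+o(1))(N/\alpha)\,du$. For (c), note that $\delta=o(h^2)$, that the noise moves $u_i/h$ by $o(1)$, and that $(N/\alpha)\beta\delta/h^2=\Lambda$. ∎

**Lemma D.3 (Mean Force).** Suppose $N\lesssim D$. For fixed $w\in T_p^\perp$ with $\|w\|\lesssim r_1$,
$$\mathbb E\,U(S(w))=\zeta_D\,nh^{d+2}\nabla\rho(p)+\tilde O(hD^{1/4}),$$
where $\zeta_D\to\zeta$ does not depend on $p$ or $w$.

**Proof.** Let $G_k(s)$ be the probability that a $\chi^2_k$ variable with noncentrality $s$ is at most $R^2$. Its Poisson mixture representation gives $2G_k'=G_{k+2}-G_k$. Differentiating the Gaussian density in its mean then gives
$$\mathbb E\big[(\mu+z)\mathbf 1[\|\mu+z\|\le R]\big]=\mu\,g(\|\mu\|^2),\qquad g=G_{D+2}.$$
These $\chi^2$ densities are $O(D^{-1/2})$, so $g$ is $O(D^{-1/2})$-Lipschitz.

Let $\tilde\rho$ be the density in the graph chart, including the Jacobian. Up to a negligible error, the mean force is
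$$n\int_{\|u\|\le h\log D}u\;g\big(\|u\|^2+\|f_p(u)-w\|^2\big)\,\tilde\rho(u)\,du .$$
Since $h/\tau\asymp D^{-1/4}$, Taylor's theorem gives
$$\|f_p(u)\|\lesssim1,\qquad \|f_p(u)-f_p(-u)\|\lesssim D^{-1/4},$$
$$\tilde\rho(u)-\tilde\rho(-u)=2\langle\nabla\rho(p),u\rangle+\tilde O(\rho(p)D^{-3/4})=\tilde O(\rho(p)D^{-1/4}).$$
The factor $g(\cdots)$ therefore differs from $g(\|u\|^2)$ by $\tilde O(r_1^2D^{-1/2})$, and its odd part is $\tilde O(r_1D^{-3/4})$.

Symmetrizing under $u\mapsto-u$ leaves the stated main term, with $\zeta_D=h^{-d-2}\int u_1^2g(\|u\|^2)\,du$ over the same ball. The error is $\tilde O(Nhr_1^2D^{-3/4})$, and $Nr_1^2\lesssim D$. The normal approximation used in Lemma D.2 gives $\zeta_D\to\zeta$. ∎

### Balls Centered on or near the Manifold

**Lemma D.4.** W.o.p., for all $p,p'\in\mathcal M$ with $\|p-p'\|\le2\ell$:

(a) $|S(p)|=(1+o(1))N$. For $1\le b\le h^2$, at most $\tilde O(bN/\sqrt D)$ samples have $|a_p|\le b$.

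(b) $|S(p)\triangle S(p')|=(4F_\star/\delta)\big(\|p-p'\|+o(\ell)\big)$.

(c) If $N\lesssim D$, then $\|F(p)-F(p')\|=o(F_\star)$.

**Proof.** By Lemma D.2(b), moving to the nearest net point changes $S(p)$ by $\tilde O(1)$ indices. So it suffices to treat net points and dyadic $b$. Part (a) follows from Lemma D.2 and Poisson concentration.

For (b), a local sample with clean tangent coordinate $hu$ satisfies, w.o.p.,
$$a_{p'}-a_p=2h\langle u,p'-p\rangle+\tilde O(\ell^2).$$
By the density formula, the expected number of sign changes is
$$(\Lambda/\delta)\,2h\,\mathbb E|\xi_1|\,\big(\|p-p'\|+o(\ell)\big).$$
This is the stated quantity. It concentrates because $F_\star\ell/\delta\asymp N\ell/h\ge\sqrt D$.

For (c), the summands of $F(p)-F(p')$ have norm $\tilde O(\ell)$ on $S(p)\cap S(p')$, and $\tilde O(h)$ on $S(p)\triangle S(p')$. Bernstein's inequality in $T_p+T_{p'}$ bounds the fluctuation by $\tilde O(\sqrt{Nh\ell})=o(F_\star)$. Lemma D.3 bounds the mean by $\tilde O(Nh^2\ell/\tau^2+hD^{1/4})=o(F_\star)$. ∎

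**Lemma D.5.** W.o.p., whenever $p\in\mathcal M$, $r_0\le s\le r$ and $\|q-p\|\le s$,
$$\operatorname{wt}(S(q)\triangle S(p))\lesssim Ns/h,\qquad |S(q)|=(1+o(1))N,$$
$$\|\bar v_{S(q)}\|\lesssim r_1,\qquad \operatorname{dist}(\mathcal A(q),\mathcal M)\lesssim r_1 .$$

**Proof.** Nonlocal indices contribute weight $\tilde O(r^2)$. The tangent part of $q$ changes local margins by $\tilde O(hs)$. By Lemma D.1(d), the normal part changes all but $\tilde O(\sqrt D)$ of them by at most $hs$. Lemma D.4(a) now gives the first two claims, since $r^2+\sqrt D\le Ns/h$.

Lemma D.1(e) gives the third. Finally, $\|\bar u_{S(q)}\|\lesssim h$, so $\|f_p(\bar u_{S(q)})\|\lesssim1$. This gives the fourth. ∎
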